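# Sharp Asymptotic Losses of Pairwise and Immediate Elimination for Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the two likelihood ratio procedures of Wang, Wan, and Chen (2023) can be improved by procedures that, like theirs, sample every surviving system once per iteration. The $K$ systems are independent and normal, with distinct means and known or unknown variances. The loss of a procedure is the ratio of its expected total sample size to the least attainable one, as the error probability tends to zero with the systems held fixed. We show the following: (1) without an indifference zone, the first procedure, which pools evidence from all systems, is optimal; (2) in the same setting, the second is optimal among procedures built on pairwise tests, and its worst-case loss is exactly $K/(1+H_{K-1})$, where $H_n$ is the $n$th harmonic number; and (3) with an indifference zone, both have unbounded loss on three systems, whereas the worst-case loss of the first tends to exactly $6\sqrt3-9$ as its average number of survivors grows. We use the exact test statistics, a corrected warm-up factor, and at least four warm-up iterations when variances are unknown.

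**Keywords:** ranking and selection • sequential elimination • lower bounds • generalized likelihood ratio statistics

## 1. Introduction

In ranking and selection (R&S), one samples finitely many systems to find the one with the largest mean. Fixed-precision procedures must succeed with probability at least $1-\alpha$; see Hong et al. (2021) for a review. Many of them take one observation from every survivor per iteration and discard systems permanently. Some assume that the best mean exceeds the others by an indifference-zone parameter $\delta>0$ (Paulson 1964, Kim and Nelson 2001), and others do not (Fan et al. 2016).

Wang et al. (2023) proposed two such procedures that work with or without $\delta$. The first, which we call Proc 1, tests whether system $i$ is best with a generalized likelihood ratio (GLR) that pools all systems. The second, Proc 2, tests $i$ against one rival at a time, and they favor it for unknown variances on computational grounds. Both eliminate a system as soon as its hypothesis is rejected. Their Theorems 5 and 9 give sample size asymptotics as $\alpha\to0$, but no lower bound over competing procedures.

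This leaves two questions. How much does the pairwise simplification cost? And is immediate elimination optimal, given that it cuts off data that enter every other system's statistic? We answer both, for independent normal systems as $\alpha\to0$, within the class of procedures just described.

1. **An attainable lower bound.** The least expected sample size is asymptotic to $T^\star\log(1/\alpha)$, where $T^\star$ is the value of a convex program. A procedure that postpones some eliminations attains it.

2. **The exact cost of pairwise tests.** Without an indifference zone, Proc 1 is optimal, and Proc 2 is the best pairwise procedure. The worst-case loss of Proc 2 is $K/(1+H_{K-1})$, which is about 4.4 for $K=20$, 16 for $K=100$, and 64 for $K=500$.

3. **The exact cost of immediate elimination.** With an indifference zone and unequal variances, both procedures can be improved by an arbitrarily large factor. For Proc 1, the largest possible factor tends to $6\sqrt3-9\approx1.39$ as the average number of survivors grows.

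Our tools come from sequential analysis. Plug-in likelihood ratios go back to Robbins and Siegmund (1974). Pavlov (1991) studied their optimality for composite hypotheses when rejections do not alter the data stream. Optimal sample sizes under unrestricted adaptive sampling are also known (Jennison et al. 1982, Garivier and Kaufmann 2016, Jourdan et al. 2023), and Tirinzoni and Degenne (2022) add elimination to such sampling rules. Those benchmarks are generally unattainable when all survivors are sampled equally.

The closest earlier work is as follows. Kaufmann et al. (2016) treat equal sampling of two systems. The preprint arXiv:2612.46254 gives system-by-system lower bounds for synchronous elimination in a finite-population model, similar in spirit to our Theorem 1(a). Kaufmann et al. (2018) pool arms to test an extreme mean against a threshold. Saad et al. (2023) study correlated arms, with guarantees up to constant and logarithmic factors. They eliminate an arm through its most informative rival, also consider comparisons with convex combinations, and keep sampling rejected arms to help reject others. That last idea underlies our Algorithm 1. To our knowledge, the convex program and the two sharp constants are new.

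Section 2 sets up the problem and the lower bound. Sections 3 and 4 treat the settings without and with an indifference zone, and Section 5 concludes. The appendix proves the results of Section 2.

## 2. Problem Statement and Optimal Benchmark

### 2.1. Problem Setup

System $j\in[K]$, $K\ge2$, has parameter $\theta_j=(\mu_j,\sigma_j^2)$. Fix $\delta\ge0$, where $\delta=0$ means that there is no indifference zone, and let
$$\Theta_i=\{\theta:\mu_i\ge\mu_j+\delta\text{ for all }j\ne i\}.$$

**Assumption 1.** The observations $X_{j,n}\sim\mathcal N(\mu_j,\sigma_j^2)$ are mutually independent. The means range over $\mathbb R$. The variances are positive and either all known or all unknown and unrestricted.

**Assumption 2.** The parameter is *admissible*: the means are distinct and $\theta\in\bigcup_i\Theta_i$.

We label the best system 1. Procedures do not know this labeling.

An *elimination procedure* starts with $\mathcal S_1=[K]$. On iteration $n$ it observes each system in $\mathcal S_n$ once and chooses $\mathcal S_{n+1}\subseteq\mathcal S_n$ from all data collected so far, possibly with randomization. It stops when at most one system remains. Let $\tau_j$ be the number of observations of system $j$, and let $N=\sum_j\tau_j$.

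The procedure is *valid* if, at every admissible parameter, it stops almost surely and leaves the best system as sole survivor with probability at least $1-\alpha$. Throughout, $\alpha<1/2$ and $b=\log(1/\alpha)$.

### 2.2. Two Likelihood Ratio Procedures

After iteration $n$, system $j$ has $n_j=\min(n,\tau_j)$ observations. Let $L_n$ be the likelihood of all these data. Write $g$ for the normal density, $\varphi$ for the standard normal density, and $\hat\theta_{j,m}$ for the maximum likelihood estimate from $m$ observations. Fix a warm-up length $n_0\ge1$, with $n_0\ge4$ if variances are unknown. Define
$$\pi_n=\prod_{j}\Big[\prod_{m\le n_0}\varphi(X_{j,m})\prod_{n_0<m\le n_j}g(X_{j,m}\mid\hat\theta_{j,m-1})\Big],$$
$$\Lambda^{(1)}_{i,n}=\frac{\sup_{\Theta_i}L_n}{\pi_n},\qquad \Lambda^{(2)}_{i,n}=\min_{j\ne i}\frac{\sup_{\{\mu_i\ge\mu_j+\delta\}}L_n}{\pi_n}.$$
Proc $k$ eliminates $i$ on the first iteration $n>n_0$ with $\Lambda^{(k)}_{i,n}<\alpha$.

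This definition contains one correction. Wang et al. use the maximized likelihood of the warm-up data in place of the factors $\varphi$. That quantity is not a density. With known variances, its ratio to the true likelihood is $\exp(\chi^2_K/2)$, which has infinite mean, so the test martingale argument does not apply. The correction restores that argument and leaves the limiting sample sizes unchanged.

### 2.3. Lower Bound and Some Essential Properties

Let $\psi(u)=u/2$ for known variances and $\psi(u)=\frac12\log(1+u)$ for unknown variances. In both cases $\psi$ is increasing, concave, and subadditive, and
$$u/(2+u)\le\psi(u)\le u/2\qquad(u\ge0).\tag{1}$$
Put $d_j(s)=\psi(s_+^2/\sigma_j^2)$, where $s_+=\max(s,0)$. Then $d_j(|s|)$ is the least Kullback–Leibler divergence $\mathrm{KL}(\theta_j,\theta_j')$ subject to $\mu_j'=\mu_j+s$. For weights $w\in[0,\infty)^K$, define
$$F_i(x;w)=w_i\,d_i(x+\delta-\mu_i)+\sum_{j\ne i}w_j\,d_j(\mu_j-x),$$
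$$G_i(w)=\min_xF_i(x;w)=\inf_{\theta'\in\Theta_i}\sum_jw_j\mathrm{KL}(\theta_j,\theta_j').\tag{2}$$
The last equality holds because $\theta'\in\Theta_i$ exactly when some $x$ satisfies $\mu_i'\ge x+\delta$ and $\mu'_j\le x$ for all $j\ne i$.

Let $G_{ij}(w)$ be the value of $G_i$ after all weights except $w_i,w_j$ are set to zero. Put $G_i^{(1)}=G_i$ and $G^{(2)}_i=\max_{j\ne i}G_{ij}\le G_i$. The pooled and pairwise information rates are
$$r_i=G_i(\mathbf 1),\qquad p_{ij}=G_{ij}(\mathbf 1),\qquad p_i=\max_{j\ne i}p_{ij}.$$

The minimum in (2) can be taken over $[\min_j\mu_j-\delta,\max_j\mu_j]$. Hence $G^{(k)}_i$ is continuous in $(w,\theta)$. It is also nondecreasing and positively homogeneous in $w$, and $G_i$ is concave in $w$. The properties of $\psi$ and the Cauchy–Schwarz inequality give
$$d_j(\lambda s)\ge\lambda^2d_j(s)\quad(0\le\lambda\le1),\qquad p_{ij}\ge\psi\Big(\frac{(\mu_j-\mu_i+\delta)_+^2}{\sigma_i^2+\sigma_j^2}\Big).\tag{3}$$

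A *schedule* is a vector $t\ge0$ with $t_1=\max_{i\ne1}t_i$. It represents sampling system $j$ about $t_jb$ times. For a scalar $s$, write $s\wedge t=(\min(s,t_j))_j$. Our benchmark is the value of the convex program
$$T^\star=\min\Big\{\sum_jt_j:\ t_1\ge t_i\ge0\ \text{ and }\ G_i(t_i\wedge t)\ge1\ \text{ for all }i\ne1\Big\}.\tag{4}$$
Every feasible $t$ has $t_i\ge1/r_i$, so
$$T^\star\ge\max_{i\ne1}\frac1{r_i}+\sum_{i\ne1}\frac1{r_i}.\tag{5}$$

**Lemma 1.** *Suppose only that system 1 has the unique largest mean, and let $k\in\{1,2\}$.*

*(a) If $G_i^{(k)}(w)>0$, $w'\ge w$, and $w_i'>w_i$, then $G_i^{(k)}(w')>G_i^{(k)}(w)$.*

*(b) Exactly one schedule $t=t^{(k)}$ satisfies*
$$G_i^{(k)}(t_i\wedge t)=1\qquad\text{for all }i\ne1.\tag{6}$$
*It obeys $1/r_i\le t_i^{(k)}\le1/p_{i1}$ for $i\ne1$.*

*(c) Both $t^{(k)}$ and $T^\star$ are continuous in $\theta$.*

The following procedure attains (4). Its pilot stage follows the classical device of Kiefer and Sacks (1963).

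**Algorithm 1** (Delayed Elimination)

1. Run $n_0+\lceil\sqrt b\,\rceil$ iterations without elimination.
2. Solve (4) at the estimated parameters, with the sample best in the role of system 1. Let $\hat t$ be the minimizer of least Euclidean norm.
3. On each later iteration $n$, eliminate $i$ if $\Lambda_{i,n}^{(1)}<\alpha$ and $n\ge\min(b\hat t_i,b^2)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\ell_\alpha=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$, so that $\ell_\alpha\sim b$ as $\alpha\to0$.*

*(a) Every valid elimination procedure satisfies $\mathbb EN\ge T^\star\ell_\alpha$, and $\min(\mathbb E\tau_1,\mathbb E\tau_i)\ge\ell_\alpha/r_i$ for $i\ne1$.*

*(b) Algorithm 1 is valid, and $\mathbb EN/b\to T^\star$ as $\alpha\to0$.*

**Theorem 2.** *Under Assumptions 1 and 2, Proc $k$ is valid and $\mathbb E\tau_j/b\to t_j^{(k)}$ for every $j$ as $\alpha\to0$. The same limits hold with the original warm-up factor.*

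Write $T^{(k)}=\sum_jt_j^{(k)}$. By these theorems, the *loss* $T^{(k)}/T^\star$ is exactly the factor by which Proc $k$ can be improved asymptotically.

## 3. Setting Without an Indifference Zone

Throughout this section, $\delta=0$ and Assumptions 1 and 2 hold.

### 3.1. Asymptotic Optimality

Call a procedure *pairwise* if it never eliminates $i$ before $\min_{j\ne i}\nu_{ij}$, where each $\nu_{ij}$ is a stopping time with
$$\mathrm P_{\theta'}(\nu_{ij}<\infty)\le\alpha\quad\text{for every admissible $\theta'$ with }\mu_i'>\mu_j'.$$
This class contains every Bonferroni procedure assembled from two-system tests that are valid in finite samples. It also contains Proc 2, by (9) in the appendix.

The next lemma bounds the pooled rate using only systems that are harder to eliminate pairwise. Note that $p_1=0$.

**Lemma 2.** *For each $i\ne1$ there is a set $J_i\subseteq\{j:p_j<p_i\}$ that contains every maximizer of $j\mapsto p_{ij}$ and satisfies $r_i\le|J_i|\,p_i$.*

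**Proof of Lemma 2.** For $\mu_j>\mu_i$, let $x_{ij}$ minimize $d_i(x-\mu_i)+d_j(\mu_j-x)$. The derivative is negative for $x\le\mu_i$ and positive for $x\ge\mu_j$, so $\mu_i<x_{ij}<\mu_j$. Let $x_{iq}$ be the largest of these points, and set $J_i=\{j:\mu_j>x_{iq}\}$. This set contains $q$.

If $j\in J_i$ and $\mu_l>\mu_j$, then $x_{il}<\mu_j$, and therefore
$$p_{jl}\le d_l(\mu_l-\mu_j)<d_l(\mu_l-x_{il})\le p_i.$$
For all other $l$ we have $p_{jl}=0$. Thus $p_j<p_i$.

If $j\notin J_i$ and $j\ne i$, then $p_{ij}\le d_i(\mu_j-\mu_i)\le d_i(x_{iq}-\mu_i)<p_{iq}$. So $j$ is not a maximizer.

Finally, since $x_{iq}\ge x_{ij}$,
$$r_i\le F_i(x_{iq};\mathbf 1)=p_{iq}+\sum_{j\in J_i\setminus\{q\}}d_j(\mu_j-x_{iq})\le\sum_{j\in J_i}p_{ij}\le|J_i|\,p_i.\qquad\square$$

**Theorem 3.** *Let $\delta=0$.*

*(a) For $i\ne1$, $t_i^{(1)}=1/r_i$. Hence $T^{(1)}=T^\star$, and Proc 1 asymptotically minimizes every $\mathbb E\tau_j$ among valid elimination procedures.*

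*(b) For $i\ne1$, $t_i^{(2)}=1/p_i$. Proc 2 asymptotically minimizes every $\mathbb E\tau_j$ among valid pairwise elimination procedures.*

**Proof of Theorem 3.** (a) We check that the schedule $t_i=1/r_i$ solves (6). Fix $i\ne1$ and let $w=t_i\wedge t$. Monotonicity gives $G_i(w)\le1$. Since $F_i(\cdot;w)$ is nonincreasing below $\mu_i$, it remains to show that $F_i(x;w)\ge1$ for $x\ge\mu_i$.

Among the systems with $t_j<t_i$, let $j$ have the largest mean. If there is none, or if $x\ge\mu_j$, every nonzero term has weight $t_i$, and so $F_i(x;w)\ge t_ir_i=1$. If $\mu_i\le x<\mu_j$, then
$$F_i(x;w)\ge t_i\sum_{l:\mu_l>\mu_j}d_l(\mu_l-\mu_j)=t_iF_j(\mu_j;\mathbf 1)\ge t_ir_j>1.$$
Thus (6) holds, and Theorems 1 and 2 give optimality.

(b) Take $t_i=1/p_i$. By Lemma 2, a maximizer $j$ of $p_{ij}$ has $t_j\ge t_i$. Hence $G_i^{(2)}(t_i\wedge t)=t_ip_i=1$, which is (6).

Now consider any family of valid pairwise procedures. Fix $i\ne1$, $j\ne i$, and $\varepsilon>0$. Choose an admissible $\theta'$ with $\mu_i'>\mu_j'$ and $\sum_l\mathrm{KL}(\theta_l,\theta_l')\le p_i+\varepsilon$. Let $n=\lfloor b/(p_i+3\varepsilon)\rfloor$. Let $Y_n$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $n$ observations of all systems, whether sampled or not. A change of measure and the law of large numbers give
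$$\mathrm P_\theta(\nu_{ij}\le n)\le\alpha e^{n(p_i+2\varepsilon)}+\mathrm P_\theta\big(Y_n>n(p_i+2\varepsilon)\big)\to0.$$
A union bound over $j$, together with validity, shows that $\tau_1\ge\tau_i>n$ with probability tending to one. Letting $\varepsilon\to0$ completes the proof. □

Theorems 5 and 9 of Wang et al. state the limit $1/p_{i1}$ for Proc 2. In general this is only an upper bound, because the best system need not be the most informative rival. For example, with $\mu=(2,1,0)$ and $\sigma=(M,1,1)$, we have $p_{31}\le2/M^2$ but $p_{32}\ge1/5$.

### 3.2. Exact Worst-Case Loss

**Theorem 4.** *Let $\delta=0$ and $K\ge2$. For both known and unknown variances,*
$$\sup\frac{T^{(2)}}{T^\star}=\frac{K}{1+H_{K-1}},\qquad H_{K-1}=\sum_{k=1}^{K-1}\frac1k,$$
*where the supremum is over all distinct means and positive variances.*

**Proof of Theorem 4.** List the values $1/p_i$, $i\ne1$, as $u_1\ge\dots\ge u_{K-1}$. If system $i$ occupies position $k$, then $J_i$ can contain only system 1 and systems in earlier positions. So $|J_i|\le k$, and Lemma 2 gives $1/r_i\ge u_k/k$.

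Apply Chebyshev's sum inequality to the two nonincreasing sequences $(u_1,u_1,u_2,\dots,u_{K-1})$ and $(1,1,\frac12,\dots,\frac1{K-1})$. With (5), this yields
$$T^\star\ge u_1+\sum_{k=1}^{K-1}\frac{u_k}k\ge\frac{1+H_{K-1}}K\Big(u_1+\sum_{k=1}^{K-1}u_k\Big)=\frac{1+H_{K-1}}K\,T^{(2)}.$$

For sharpness, take $\mu_j=\sigma_j=\varepsilon^j$ with $0<\varepsilon<1$. Then $p_{ij}\le d_j(\mu_j-\mu_i)\le\psi(1)$, so $T^{(2)}\ge K/\psi(1)$.

To bound $r_i$ for $i\ge2$, split the range of $x$ at $\varepsilon^{i-1/2}$. Above this point we keep only the term of system $i$. Below it we keep the terms of systems $1,\dots,i-1$. This gives
$$r_i\ge\min\Big\{\psi\big((\varepsilon^{-1/2}-1)^2\big),\ (i-1)\,\psi\big((1-\sqrt\varepsilon)^2\big)\Big\}.$$
The right side tends to $(i-1)\psi(1)$ as $\varepsilon\to0$. By Theorem 3(a), $\limsup T^\star\le(1+H_{K-1})/\psi(1)$. □

In the extremal family, every better system supplies about the same evidence against system $i$. Pooling adds these $i-1$ contributions, whereas a pairwise test uses one. By Theorem 3(b), no choice of pairwise boundary or error allocation removes the loss.

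Formula (2), evaluated at the estimates, also reduces the computation of $\Lambda^{(1)}_{i,n}$ to a one-dimensional search, even when variances are unknown.

## 4. Setting with an Indifference Zone

We now take $\delta>0$, still under Assumptions 1 and 2. A system can then help reject a better one, by showing that the latter does not lead by $\delta$. It may remain useful for this purpose after its own hypothesis has been rejected.

### 4.1. Optimality and Unbounded Loss

**Theorem 5.** *Let $\delta>0$, and let $\kappa$ be the ratio of the largest variance to the smallest.*

*(a) If $\kappa=1$, then $T^{(1)}=T^\star$.*

*(b) For $k=1,2$, we have $T^{(k)}\le(1+\kappa)T^\star$.*

*(c) For every $\kappa\ge1$, some admissible instance with three systems has $T^{(k)}\ge\kappa T^\star/80$ for both $k=1$ and $k=2$.*

**Proof of Theorem 5.** (a) All the functions $d_j$ coincide. If $\mu_j>\mu_i$, then $F_j(x;\mathbf 1)\le F_i(x;\mathbf 1)$ for every $x$, so $r_j\le r_i$. Take the schedule $t_i=1/r_i$, fix $i\ne1$, and let $w=t_i\wedge t$.

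For $x\ge\mu_i$, every nonzero term of $F_i(x;w)$ has weight $t_i$, so $F_i(x;w)\ge1$. For $x<\mu_i$, replace $x$ by $\mu_1+\mu_i-\delta-x$, which exceeds $\mu_i$. This swaps the terms of systems 1 and $i$ and increases no other term. Hence (6) holds, so $t$ is feasible in (4) and attains (5).

(b) Put $D=\mu_1-\mu_i+\delta$. Taking $x=\mu_1$ gives $r_i\le\psi(D^2/\sigma_i^2)$. By (3) and concavity, $p_{i1}\ge r_i/(1+\kappa)$. Now apply Lemma 1(b) and (5).

(c) Rescale so that $\delta=1$. Take $\mu=(\frac32,\frac12,0)$ and variances $(\kappa,1,1)$. By (1) and (3), $p_{32}\ge9/25$ and $p_{23}\ge1/17$. So $(17,17,17)$ is feasible in (4), and $T^\star\le51$.

Let $t=t^{(k)}$. Equation (6) for system 3 gives $\min(t_2,t_3)\le25/9$. For system 2, taking $x=-\frac12$ gives
$$1\le G_2(t_2\wedge t)\le\min(t_2,t_3)\,d_3(\tfrac12)+t_2\,d_1(2)\le\frac{25}{72}+\frac{2t_2}{\kappa}.$$
Thus $T^{(k)}\ge2t_2\ge47\kappa/72\ge\kappa T^\star/80$. □

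In this example, both procedures discard system 3 quickly and must then wait for the noisy best system to reject system 2. Keeping system 3 slightly longer avoids the wait. The saving relies on the indifference-zone assumption, and we claim no guarantee for configurations that violate it.

### 4.2. Exact Worst-Case Loss with Many Survivors

The preceding loss arises while only two systems survive. We now show that any loss beyond a universal constant can be charged to a bounded number of systems at each time. Let $\bar K=T^{(1)}/t_1^{(1)}$ be the limiting average number of survivors per iteration of Proc 1.

Define
$$\gamma(\zeta)=\frac{(1+\zeta)^2(1-2\zeta)}{(1-\zeta)^2},\qquad0\le\zeta\le\tfrac12 .$$
Its logarithmic derivative has the sign of $\zeta^2-4\zeta+1$. Its maximum is therefore
$$c_\star=\gamma(2-\sqrt3)=6\sqrt3-9.$$

**Theorem 6.** *Let $\delta>0$, with known or unknown variances.*

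*(a) For $c>c_\star$, put $\eta=(\sqrt c-\sqrt{c_\star})/(\sqrt c+\sqrt{c_\star})$. For every $K$ and every admissible instance,*
$$T^{(1)}\le c\,T^\star+\Big(2+\frac{9}{4\eta^2(c-1)}\Big)\,t_1^{(1)}.$$
*Consequently, $\limsup T^{(1)}/T^\star\le c_\star$ along any sequence of instances with $\bar K\to\infty$.*

*(b) Some sequence of admissible instances has $\bar K\to\infty$ and $T^{(1)}/T^\star\to c_\star$.*

**Proof of Theorem 6.** Rescale so that $\delta=1$, and write $t=t^{(1)}$.

(a) Call $i\ne1$ *overdue* at time $s$ if $c/r_i\le s<t_i$. We show that at most $C_0=1+9/(4\eta^2(c-1))$ systems are overdue at once. Integrating over $s\in[0,t_1]$ then gives $\sum_{i\ne1}(t_i-c/r_i)_+\le C_0t_1$, and the claim follows from (5).

Fix $s$, put $w=s\wedge t$, and let $i$ be overdue. By Lemma 1(a), $G_i(w)<1$. Since $sr_i>1$, some system has $t_j\le s$. Let $j$ have the largest mean among such systems, and note that $j\notin\{1,i\}$. Translate the means so that $\mu_j=0$. Then $G_j(w)\ge1$, and every system with a positive mean has weight $s$.

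Set $a=1-\mu_i$ and $B(z)=\sum_{l\ne i,j}w_ld_l(\mu_l+z)$. Writing $x=-z$ in $G_i(w)<1$, we find $z\le a$ with
$$s\,d_i(a-z)+w_jd_j(z)<1-h,\qquad h:=B(z)<1.\tag{7}$$
If $z\le0$, every nonzero term of $F_i(-z;w)$ would have weight $s$, giving $F_i(-z;w)\ge sr_i>1$. Hence $0<z\le a$.

Taking $x=0$ in the definition of $r_i$ gives $c\le sr_i\le s\,d_i(a)+B(0)$. Therefore
$$s\,d_i(a)\ge c-h\ge\max\{c(1-h),\,c-1\}.\tag{8}$$

We next use the fact that $j$ has been rejected. Let $u=(\mu_i+z)_+\in[0,1]$. At $x=u-z$, the term of system $i$ in $F_j(x;w)$ vanishes, and the terms of systems other than $i,j$ total $B(z-u)\le h$. Since $G_j(w)\ge1$,
$$w_jd_j(1+u-z)\ge1-h.$$
Comparison with (7) shows that $z<1+u-z$. So $\zeta=z/(1+u)$ lies in $(0,\frac12)$, and (3) gives
$$w_jd_j(z)\ge(1-h)\frac{\zeta^2}{(1-\zeta)^2}.$$
Also $a-z\ge1-u$, which implies
$$\frac{a-z}{a}\ge\frac{1-u}{1-u+z}\ge\frac{1-u}{(1+u)(1+\zeta)}.$$
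Substitute these bounds into (7), using (3) and (8), and divide by $1-h$:
$$c\Big(\frac{1-u}{1+u}\Big)^2\frac1{(1+\zeta)^2}+\frac{\zeta^2}{(1-\zeta)^2}<1.$$
This says that $c\big(\frac{1-u}{1+u}\big)^2<\gamma(\zeta)\le c_\star$, so $u>\eta$. It follows that
$$\mu_i+z=u>\eta,\qquad a=1-u+z<\tfrac32 .$$
By (3) and (8), every overdue system $i$ therefore satisfies $s\,d_i(\eta)\ge(2\eta/3)^2(c-1)$.

Finally, let $i$ be the overdue system with the smallest mean. Every other overdue system $l$ contributes
$$s\,d_l(\mu_l+z)\ge s\,d_l(\eta)\ge(2\eta/3)^2(c-1)$$
to $B(z)<1$. So at most $C_0$ systems are overdue.

(b) Let $z=2-\sqrt3$, and let $m$ be a large integer. Consider the following $m^2+2$ systems.

| Systems | Mean | Variance |
|---|---|---|
| $1$ | $1$ | $m^3$ |
| $2$ | $0$ | $m$ |
| $3,\dots,m^2+2$ | $-z$ | $m^2$ |

Subadditivity of $\psi$ gives
$$r_2\ge\psi\Big(\min_x\Big\{\frac{(x+1)_+^2}m+(-z-x)_+^2\Big\}\Big)=\psi\Big(\frac{(1-z)^2}{m+1}\Big).$$
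For $i\ge3$, taking $x=0$ gives $r_i\le m^{-2}$, so $t_i\ge m^2>1/r_2$ for large $m$. System 2 is thus eliminated first, at
$$t_2=\frac1{r_2}\le(1+o(1))\frac{2m}{(1-z)^2}.$$
For $i\ge3$, taking $x=-z$ in (6) gives
$$1\le t_i\big[d_i(1)+d_1(1+z)\big]+t_2d_2(z)\le(1+o(1))\Big(\frac{t_i}{2m^2}+\frac{z^2}{(1-z)^2}\Big).$$
Hence $T^{(1)}\ge(1-o(1))\,2m^4(1-2z)/(1-z)^2$. By symmetry and uniqueness, all $t_i$ with $i\ge3$ equal $t_1$, so $\bar K\ge m^2$.

On the other hand, (3) gives $p_{i2}\ge q:=\psi\big((1+z)^2/(m^2+m)\big)$ for $i\ge3$, and $r_2\ge q$ for large $m$. The constant schedule $1/q$ is therefore feasible, so
$$T^\star\le(1+o(1))\frac{2m^4}{(1+z)^2}.$$
Thus $\liminf T^{(1)}/T^\star\ge\gamma(z)=c_\star$.

By Lemma 1(c), we can perturb the tied means to make the instances admissible while preserving this bound and $\bar K\to\infty$. Part (a) then shows that the ratio converges to $c_\star$. □

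## 5. Conclusion

We have compared the procedures of Wang et al. (2023) with the best elimination procedure for independent normal systems as $\alpha\to0$. Without an indifference zone, the pooled procedure cannot be improved to first order, and restriction to pairwise tests costs exactly $K/(1+H_{K-1})$ in the worst case. With an indifference zone, a rejected system can still be worth sampling. Discarding it can cost the pooled procedure an unbounded factor, and the sharp limiting factor is $6\sqrt3-9$ when many systems survive on average.

These ratios take $\alpha\to0$ before the instance varies, so they do not describe performance at a fixed confidence level. Open directions include (1) finite-$\alpha$ versions, (2) common random numbers, and (3) the benchmark for procedures that must also guarantee a good selection inside the indifference zone.

## Appendix. Proofs for Section 2

### A.1. Proof of Lemma 1

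(a) Let $x$ minimize $F_i(\cdot;w')$, whose minimum is positive. Each $d_j$ is continuously differentiable, with positive derivative exactly where it is positive. If the term of system $i$ vanished at $x$, another term would be positive and the derivative of $F_i$ would be negative. So the term of system $i$ is positive, and $G_i(w)\le F_i(x;w)<F_i(x;w')$. The same argument applies to each positive $G_{ij}$, and hence to their maximum.

(b) Increase all weights from zero at unit speed, and freeze $w_i$, $i\ne1$, when $G_i^{(k)}(w)$ first reaches one. This happens by time $1/p_{i1}$ and produces a solution of (6). Any solution satisfies $t_ip_{i1}\le1\le t_ir_i$.

Suppose that $t\ne t'$ are two solutions. Among the indices $i\ne1$ with $t_i\ne t_i'$, choose one that minimizes $\min(t_i,t_i')$, and say $t_i<t_i'$. Then $t_i\wedge t=t_i\wedge t'$. Part (a) gives $G_i^{(k)}(t_i'\wedge t')>1$, a contradiction.

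(c) The schedules $t^{(k)}$ are locally bounded in $\theta$, and limits of solutions of (6) are solutions. Uniqueness gives continuity.

Program (4) has a nonempty closed feasible set and bounded sublevel sets, so its minimum is attained. If $t$ is optimal at $\theta$, then $(1+\varepsilon)t$ is feasible at all nearby parameters. Conversely, limits of feasible points are feasible. These two facts give continuity of $T^\star$. □

### A.2. Behavior of the Statistics

We run all procedures on one infinite array of observations.

**Lemma 3.** *Under Assumptions 1 and 2, the following hold with either warm-up factor.*

*(a) Almost surely, for every fixed $C$,*
$$-\log\Lambda_{i,n}^{(k)}=G_i^{(k)}(n_1,\dots,n_K)+o(b)$$
*uniformly over sample sizes $n_0\le n_j\le Cb$, as $b\to\infty$.*

*(b) There are a constant $C$ and an integrable variable $W$, neither depending on $\alpha$, with the following property. If $n\ge Cb+W$, every $i\in\mathcal S_n$ other than the survivor with the largest true mean has $\Lambda^{(1)}_{i,n}\le\Lambda^{(2)}_{i,n}<\alpha$.*

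**Proof of Lemma 3.** Let $\hat G_i^{(k)}$ denote $G_i^{(k)}$ at the current estimates. Let $R_j(n_j)$ be the logarithm of system $j$'s maximized likelihood divided by its factor in $\pi_n$. The normal profile likelihood gives
$$-\log\Lambda^{(k)}_{i,n}=\hat G^{(k)}_i(n_1,\dots,n_K)-\sum_jR_j(n_j).$$

The variable $R_j(n_0)$ is integrable, and it is zero for the original warm-up factor. For $m>n_0$, put $\xi_m=R_j(m)-R_j(m-1)$. Let $Q_m$ be the centered sum of squares of the first $m$ observations of system $j$. With known variances,
$$\xi_m=\frac{Q_m-Q_{m-1}}{2(m-1)\sigma_j^2},$$
which is distributed as $\chi_1^2/(2(m-1))$. With unknown variances,
$$\xi_m=\frac m2\log\frac m{m-1}-\frac12+\frac m2\big(V_m-\log(1+V_m)\big),\qquad V_m=\frac{Q_m-Q_{m-1}}{Q_{m-1}}.$$
Here $V_m$ is a ratio of independent $\chi^2_1$ and $\chi^2_{m-2}$ variables. It is integrable for $m\ge5$, and $\mathbb EV_m^4=O(m^{-4})$ for $m\ge11$. Moreover, $0\le\xi_m\le\frac1{2(m-1)}+\frac m4V_m^2$.

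In both cases, each $\xi_m$ is nonnegative and integrable, and $\mathbb E\xi_m^2=O(m^{-2})$ for large $m$. Since $(\xi-\varepsilon)_+\le\xi^2/\varepsilon$, the sum $\sum_m(\xi_m-\varepsilon)_+$ is integrable. So for each $\varepsilon>0$ there is an integrable $W_\varepsilon$ such that
$$\sum_j|R_j(n_j)|\le\varepsilon n+W_\varepsilon\qquad\text{whenever all }n_j\le n.$$

For (a), the estimates converge almost surely. All minimizations over $x$ can therefore be confined to one random compact interval. On this interval, the estimated and true terms of system $j$ differ uniformly by $o(n_j)$, and also $R_j(n_j)=o(n_j)$. The maximum of these errors over $n_j\le Cb$ is $o(b)$.

For (b), take a compact box $\mathcal U$ around $\theta$ on which the strict order of the means is constant and the variances are positive. On $\mathcal U$ we have $p_{ij}\ge\rho>0$ whenever $\mu_i<\mu_j$. Let $M_0$ be the last $n$ at which the estimate from $n$ observations of every system lies outside $\mathcal U$, or zero if there is none. Chernoff bounds show that $M_0$ has an exponential tail.

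If $n>\max(M_0,n_0)$ and $i,j\in\mathcal S_n$ have $\mu_i<\mu_j$, then
$$-\log\Lambda^{(2)}_{i,n}\ge\rho n/2-W_{\rho/2}.$$
Take $C=2/\rho$ and $W=M_0+n_0+1+2W_{\rho/2}/\rho$. □

### A.3. Proof of Theorem 2

With the corrected warm-up factor, $\pi_n/L_n(\theta)$, $n\ge n_0$, is a nonnegative martingale with mean one. As in Wang et al., the maximal inequality gives
$$\mathrm P_\theta\big(L_n(\theta)/\pi_n<\alpha\text{ for some }n\big)\le\alpha.\tag{9}$$
Outside this event, no true hypothesis is rejected, whether pooled or pairwise. Lemma 3(b) gives termination, so both procedures are valid.

Fix a sample path on which Lemma 3 holds. The vector $\tau/b$ is bounded as $b\to\infty$; let $t$ be a subsequential limit. Since $G_1^{(k)}\equiv0$, Lemma 3(a) shows that system 1 is never eliminated when $b$ is large. So all other systems are eliminated, and $t$ is a schedule.

Rejection of $i\ne1$ on iteration $\tau_i$ gives $G_i^{(k)}(t_i\wedge t)\ge1$, and in particular $t_i>0$. Its survival on iteration $\tau_i-1$ gives the reverse inequality. By Lemma 1(b), $t=t^{(k)}$. Hence $\tau/b\to t^{(k)}$ almost surely, and Lemma 3(b) permits dominated convergence. □

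### A.4. Proof of Theorem 1

(a) We may assume that $\mathbb EN<\infty$. We use Lemma 1 of Kaufmann et al. (2016): for an almost surely finite stopping iteration $\nu$ and an event $A$ determined by time $\nu$,
$$\sum_j\mathbb E_\theta[\min(\nu,\tau_j)]\,\mathrm{KL}(\theta_j,\theta_j')\ge\mathrm{kl}\big(\mathrm P_\theta(A),\mathrm P_{\theta'}(A)\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence.

Fix $i\ne1$. Take $\nu=\min(\tau_1,\tau_i)$, and let $A$ be the event that $i$ has been eliminated by the end of iteration $\nu$. Validity gives $\mathrm P_\theta(A)\ge1-\alpha$, and $\mathrm P_{\theta'}(A)\le\alpha$ for every admissible $\theta'\in\Theta_i$. The right side is thus at least $\mathrm{kl}(1-\alpha,\alpha)=\ell_\alpha$.

Put $v_j=\mathbb E_\theta\min(\tau_1,\tau_j)$. Then $v_1\ge v_j$ and $\mathbb E_\theta\min(\nu,\tau_j)\le\min(v_i,v_j)$. Admissible parameters are dense in $\Theta_i$, so (2) gives $G_i(v_i\wedge v)\ge\ell_\alpha$. Therefore $v/\ell_\alpha$ is feasible in (4). Both bounds follow, because $v_j\le\min(\mathbb E\tau_1,\mathbb E\tau_j)$.

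(b) Validity follows from (9) and Lemma 3(b).

Fix a sample path on which Lemma 3 holds and the estimates converge. Pass to a subsequence along which $\hat t\to t^\star$ and $\tau/b\to t$. By continuity and Lemma 1(c), $t^\star$ is optimal in (4). As in Section A.3, system 1 is not eliminated for large $b$. So $t$ is a schedule, and step 3 forces $t_i\ge t_i^\star$ for $i\ne1$.

If $t_i>t_i^\star$, Lemma 1(a) gives
$$G_i(t_i\wedge t)>G_i(t_i^\star\wedge t^\star)\ge1.$$
Then, for large $b$, both conditions of step 3 would already hold on iteration $\tau_i-1$, a contradiction. Thus $t_i=t_i^\star$ for $i\ne1$, and $\limsup N/b\le T^\star$ almost surely.

It remains to pass to expectations. Let $E_b$ be the event that the pilot estimate lies outside $\mathcal U$. Its probability decays exponentially in $\sqrt b$. Since $T^\star$ is bounded on $\mathcal U$, there is a constant $C'$ such that, for $b\ge1$,
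$$N/b\le K\big(C'+W+b\,\mathbf 1_{E_b}\big).$$
The last term has vanishing expectation. The reverse Fatou lemma, applied to $N/b-Kb\mathbf 1_{E_b}$, gives $\limsup\mathbb EN/b\le T^\star$. Part (a) supplies the matching lower bound. □
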